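# Quantum Algorithms for Bandits with Knapsacks under Measured Consumption with Near-Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The first quantum algorithm for bandits with knapsacks (BwK) tracks its budget by measuring the resource consumption after every query, and it learns consumption only at the classical rate. Known algorithms with polylogarithmic worst-case regret give up this measurement. In this paper, we ask what the measurement actually costs. Reward and consumption come from one quantum oracle, whose consumption register is measured after every forward query.

The cost depends on the number $K$ of consumption vectors that an arm can produce. With $m$ arms, $d$ resources, horizon $T$, budgets of order $T$, and each round charged its expected consumption, the minimax regret is $\tilde\Theta(\min\{m\sqrt K,\sqrt{mT}\})$, with logarithmic dependence on $d$. Polylogarithmic regret therefore survives the measurement for every fixed $K$, and the quantum advantage disappears when $K$ reaches $T/m$. If the measured values must also stay within budget, the same algorithm has regret $\tilde{\mathcal O}(\sqrt{KT}+mK)$. Our main tool is a mean estimator with error $\tilde{\mathcal O}(\sqrt K/N)$ after $N$ measured queries.

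## 1 Introduction

In the bandits with knapsacks (BwK) problem [4], each pull of an arm earns a random reward and consumes random amounts of several limited resources. Reward and consumption are usually outcomes of the same experiment. In dynamic pricing, for example, a sale both earns the price and removes an item from stock. With $m$ arms and budgets proportional to the horizon $T$, the classical minimax regret is $\tilde\Theta(\sqrt{mT})$.

Quantum Monte Carlo methods estimate a mean to error $\tilde{\mathcal O}(1/N)$ with $N$ coherent queries [14]. This gives logarithmic regret for multi-armed bandits [20, 13]. Su, Yang, Huang, Li, and Ye [17] brought these methods to BwK. They give each arm separate oracles for reward and consumption. Their problem-independent algorithm measures the consumption oracle after each query in order to respect the budget, and treats it as a classical sampler. Its regret is still $\tilde{\mathcal O}(\sqrt{mT})$ when the budget and the optimal reward are of order $T$.

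Later work avoids this measurement. The report [16] announces polylogarithmic regret for BwK when consumption is queried coherently and charged at its expectation. Ref. [21] uses a coherent joint oracle for safe linear bandits, and notes that a measured oracle applied only to the blank state is classical. Nearby results show how fragile the speedup is. It vanishes for certain noisy bandit oracles [7], and without inverse queries it requires a register of small dimension [18, 8]. Error $1/N$ is attainable for some parametrized families of non-unitary channels [10], but a bandit oracle is an unknown unitary on an arbitrarily large space.

The design of [17] thus leaves a basic question. *If an oracle's consumption is measured after every query, is it really no better than a classical sampler?* For a joint oracle the question also concerns the reward, since measuring a sale reveals the revenue.

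**Main results.** We study a *metered* oracle: a joint oracle whose consumption register is measured immediately after each forward query. As in [17], the learner may also query the inverse oracle, and that query is not measured. Suppose each arm's consumption vector takes at most $K$ values. Dynamic pricing has $K=2$. No bound is placed on the size of the sample space or the number of reward values.

For budget $B$ and LP benchmark $\mathrm{OPT}_{\mathrm{LP}}$, Theorem 2 gives regret
$$\tilde{\mathcal O}\Big(\big(1+\mathrm{OPT}_{\mathrm{LP}}/B\big)\min\{m\sqrt K,\sqrt{mT}\}\Big).$$
Theorem 4 gives a matching lower bound for $B=T/2$, already with one resource and known rewards. Theorem 3 shows that the readings produced by our algorithm remain an accurate account of its consumption, so they can be charged to the budget as well. All three results also hold for the separate oracles of [17] when the consumption oracle is metered.

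| Consumption | Method | Quantity charged | Regret |
|---|---|---|---|
| Classical | [4] | Samples | $\tilde\Theta(\sqrt{mT})$ |
| Coherent | [16] | Expectations | Polylogarithmic in $T$ |
| Measured | [17] | Readings | $\tilde{\mathcal O}(\sqrt{mT})$ |
| Measured | Theorems 2 and 4 | Expectations | $\tilde\Theta(\min\{m\sqrt K,\sqrt{mT}\})$ |
| Measured | Theorem 3 | Readings and expectations | $\tilde{\mathcal O}(\sqrt{KT}+mK)$ |

*Table 1: Regret when $B$ and $\mathrm{OPT}_{\mathrm{LP}}$ are of order $T$. A tilde hides powers of $\log(mdT)$.*

We count rounds only and make no claim about gate complexity.

**Techniques.** The meter prevents us from applying Grover iterates in sequence to one register. We instead apply one iterate to each of $N$ registers and collect the phases in a shared ancilla. Each register is discarded after its forward query, so measuring it is harmless. Parallel phase kickback appears in [12, 15], and reading many means from one multidimensional phase is the method of [11, 3, 9].

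The difficulty is that every register must start close to the oracle's coherent output, which the meter never lets us keep. We rebuild this state from stored, collapsed samples. A large store acts as a reusable phase reference, an idea from the theory of quantum reference frames [5, 1]; a related counter construction appears in [19]. We learn its unknown phases through the meter itself. The rebuilt state has squared error about $K/N$, and a bias of that size would spoil the rate. An exact identity (Proposition 3) shows that this error only rescales the signal and adds no offset.

For the lower bound, we construct oracles on which each metered round can be simulated by reading one entry of a classical table of size at most $K$.

## 2 Preliminaries

### 2.1 Model and setup

There are $m$ arms and $d$ resources, each with budget $B$, and the horizon satisfies $T\ge\max\{m,2\}$. Arm $i$ has an unknown distribution over rewards in $[0,1]$ and consumption vectors in $[0,1]^d$. Its means are $r_i$ and $\boldsymbol C_{\cdot,i}$. The benchmark is
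$$\mathrm{OPT}_{\mathrm{LP}}=\max\{\boldsymbol r^\top\boldsymbol\xi:\ \boldsymbol C\boldsymbol\xi\le B\boldsymbol 1,\ \boldsymbol 1^\top\boldsymbol\xi\le T,\ \boldsymbol\xi\ge0\}.$$
The regret is $\mathrm{OPT}_{\mathrm{LP}}$ minus the expected total reward.

**Assumption 1.** Each arm's consumption vector takes at most $K$ values with positive probability. The learner knows $K$ but need not know the values.

Throughout, $H=2mdT$ and $L=\lceil100\ln H\rceil$. Constants in $\mathcal O(\cdot)$ are absolute.

### 2.2 Metered quantum oracles

**Definition 1 (Metered oracle).** Arm $i$ has a unitary $\mathcal O_i$ on finite-dimensional registers, with
$$\mathcal O_i|0\rangle=\sum_\omega\sqrt{P_i(\omega)}\,|\omega\rangle|r(\omega)\rangle|\boldsymbol c(\omega)\rangle .$$
Its action on other inputs is unknown. In round $t$ the learner chooses an arm $i_t$ classically, may apply $\mathcal O_{i_t}^\dagger$ once, and then applies $\mathcal O_{i_t}$ once. The consumption register is immediately measured, and the outcome $\boldsymbol c_t$ is the *reading*. Between queries, the learner may act arbitrarily on these registers and on a private quantum memory. Controlled queries are not provided.

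Separate oracles are the special case $\mathcal O_i=\mathcal O_i^r\otimes\mathcal O_i^{\boldsymbol C}$. As in [17], round $t$ earns $r_{i_t}$. We consider two stopping rules.

- Under *expected charging*, rounds count as long as $\sum_{s\le t}\boldsymbol C_{\cdot,i_s}\le B\boldsymbol 1$.
- Under *double charging*, we also require $\sum_{s\le t}\boldsymbol c_s\le B\boldsymbol 1$.

Charging the readings alone would make the problem trivial, since applying $\mathcal O_i^\dagger$ and then $\mathcal O_i$ to a basis state produces any desired reading. Under both of our rules, no learner earns more than $\mathrm{OPT}_{\mathrm{LP}}$.

### 2.3 Reduction to a histogram

Fix an arm. After $\mathcal O_i$, rotate a flag qubit to $\sqrt{1-r}\,|0\rangle+\sqrt r\,|1\rangle$, controlled on the reward register. Call the combined unitary $U$. The rotation commutes with the meter, and we measure the flag ourselves.

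A *cell* $x$ is a pair consisting of a reading and a flag value, and $\Pi_x$ is its projector. A round now consists of an optional $U^\dagger$, then $U$, then the measurement $\{\Pi_x\}$. Write
$$\psi=U|0\rangle=\sum_x\sqrt{p_x}\,\psi_x,\qquad p_x=\|\Pi_x\psi\|^2,$$
where $\psi_x$ is a unit vector in the range of $\Pi_x$. At most $k=2K$ cells have $p_x>0$.

Each of the $d+1$ unknown means has the form $\langle f,p\rangle=\sum_xf_xp_x$ for a known $f$ with values in $[0,1]$. A *plain round* applies $U$ to $|0\rangle$. It returns $x\sim p$ and leaves a copy of $\psi_x$.

## 3 Metered Quantum Mean Estimation

### 3.1 Algorithm

The estimator uses two devices.

**The store.** Suppose we hold a stack of $M_x$ copies of $\psi_x$ for each $x$ in a set $S$. A quantum counter $\nu_x$, initially zero, records how many have been removed. Let $q_x=M_x/\sum_{y\in S}M_y$ on $S$, and $q_x=0$ elsewhere. A *withdrawal with phases* $\alpha$ into a blank register has three steps.

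1. Prepare a label in the state $\sum_{x\in S}\sqrt{q_x}\,e^{-\mathrm i\alpha_x}|x\rangle$.
2. Controlled on $x$ and $\nu_x$, swap the register with copy $\nu_x+1$ of $\psi_x$, and increment $\nu_x$.
3. Erase the label, using the fact that $\psi_x$ lies in the range of the known projector $\Pi_x$.

The action on an empty stack is arbitrary. The store also contains a waste stack, initially blank.

**The pointer.** This is an ancilla with position $u\in\mathbb R^S$ and initial wave function
$$g(u)=\prod_{x\in S}2\cos(2\pi u_x)\quad\text{on }[-\tfrac14,\tfrac14]^S,$$
extended by zero. Set $u_x=0$ for $x\notin S$. Given a probability vector $\bar p$, let $v_x=u_x-\langle u,\bar p\rangle\in[-\frac12,\frac12]$. On the oracle register and one extra qubit, define
$$Z_u=\sum_x\Pi_x\otimes\begin{pmatrix}v_x&\sqrt{1-v_x^2}\\ \sqrt{1-v_x^2}&-v_x\end{pmatrix},\qquad V_u=\frac{I+\mathrm iZ_u}{\sqrt2}.$$
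Since $Z_u$ is a Hermitian involution, $V_u$ is unitary. We always apply it controlled on the pointer's position.

> **Algorithm 1: Metered estimation with parameter $N\le T$**
>
> If $N<kL$, output the empirical distribution of $12N$ plain rounds. Otherwise:
>
> 1. **Stock.** Play $9N$ plain rounds and keep the resulting states. Let $M_x$ be the counts, $\tilde p_x=M_x/(9N)$, and $S=\{x:M_x\ge L\}$. Build the store on $S$.
> 2. **Survey.** Play $N$ more plain rounds, with empirical distribution $\bar p$.
> 3. **Calibrate.** For $t=1,\dots,N$:
>    - Prepare a control qubit in $|+\rangle$ and a blank register. If the control is 1, withdraw with zero phases. Apply $U^\dagger$ unconditionally.
>    - If the control is 0, swap the register with slot $t-\sum_x\nu_x$ of the waste stack. Apply $U$ and observe the cell $x_t$.
>    - Measure the control in the Pauli $X$ or $Y$ basis, chosen uniformly. Let $s_t$ be the outcome $\pm1$, multiplied by $\mathrm i$ if the basis was $Y$.
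>
>    For $x\in S$, set $G_x=\frac2N\sum_{t:x_t=x}s_t$ and $\hat\varphi_x=\arg G_x$.
> 4. **Probe.** Prepare the pointer and repeat $N$ times:
>    - Withdraw with phases $\hat\varphi$ and attach a qubit $|0\rangle$.
>    - Apply $V_u$, then $U^\dagger$, then the reflection about $|0\rangle|0\rangle$, then $U$.
>    - After the cell is measured, apply $V_u$ again and discard the register and the qubit.
> 5. **Output.** Measure the pointer's momenta $-\mathrm i\,\partial/\partial u_x$, obtaining $Y\in\mathbb R^S$. Output $\hat p=\bar p+Y/N$, with $Y_x=0$ outside $S$.

### 3.2 Error analysis

Assume $N\ge kL$ and put $\epsilon=\sqrt{kL/N}\le1$. The first step replaces the store by a source of identical pure states.

**Proposition 1 (The store as a phase reference).** Up to total variation distance $H^{-20}$, the outcomes of Algorithm 1 are those of the following *ideal process*. Draw $\varphi\in[0,2\pi)^S$ uniformly, once. Each withdrawal with phases $\alpha$ then prepares exactly $\sum_{x\in S}\sqrt{q_x}\,e^{\mathrm i(\varphi_x-\alpha_x)}\psi_x$, and does so coherently when it is controlled.

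In the ideal process, every probe starts from
$$\hat\psi=\sum_{x\in S}\sqrt{q_x}\,e^{\mathrm i(\varphi_x-\hat\varphi_x)}\psi_x .$$
Let $\rho=\|\hat\psi-\psi\|$.

**Proposition 2 (Calibration).** We always have $\|q-\tilde p\|_1\le\epsilon^2$. In the ideal process, there is an event $\mathcal G$ of probability at least $1-H^{-20}$, determined before probing, on which $\rho$, $\|\tilde p-p\|_1$ and $\|\bar p-p\|_1$ are all $\mathcal O(\epsilon)$.

From now on, $\psi$ and $\hat\psi$ include the extra qubit $|0\rangle$. Let $R=2|\psi\rangle\langle\psi|-I$. Without the measurement, a probe would end in the state $\chi(u)=V_uRV_u\hat\psi$.

Fix $f$ with values in $[0,1]$, and let a dot denote the derivative $\partial_f=\sum_{x\in S}f_x\,\partial/\partial u_x$. Define
$$z=\langle u,p-\bar p\rangle,\qquad \Delta=\dot z=\sum_{x\in S}f_x(p_x-\bar p_x),\qquad w=\langle\psi|(I+\mathrm iZ_u)|\hat\psi\rangle .$$
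Thus $\Delta$ is the correction that the survey estimate needs on $S$.

**Proposition 3 (Phase of one probe).** For every $u\in[-\frac14,\frac14]^S$,
$$\langle\chi|\dot\chi\rangle=\mathrm i|w|^2\Delta,\qquad \big||w|^2-1\big|=\mathcal O(\rho+|z|),\qquad \|\dot\chi\|=\mathcal O(\rho+|z|+|\Delta|).$$

These propositions give the following guarantee. All four statements are proved in Appendix A.

**Theorem 1 (Metered mean estimation).** There is a constant $C_1$ such that, for every $N\le T$ and every fixed $f$ with values in $[0,1]$, Algorithm 1 uses $12N$ rounds and satisfies
$$\Pr\left[|\langle f,\hat p-p\rangle|\le C_1\frac{\sqrt{\min\{KL,N\}}}{N}\right]\ge\frac78 .$$

The algorithm does not depend on $f$. Taking medians over $L$ runs therefore estimates the reward and all $d$ resources simultaneously.

## 4 Metered Quantum BwK

### 4.1 Algorithm

Each arm runs its own sequence of estimators: $L$ runs of Algorithm 1 with $N=1$, then $L$ runs with $N=2$, then $L$ with $N=4$, and so on. A pull of the arm advances this sequence by one round. Unfinished runs wait in quantum memory.

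When the $L$ runs for one value of $N$ finish, we center the arm's confidence intervals at their medians, with the radius from Theorem 1. Initially all intervals are $[0,1]$. Let $\boldsymbol r^U$ and $\boldsymbol C^L$ be the current upper bounds on rewards and lower bounds on consumption.

The outer loop uses the optimistic LP of Agrawal and Devanur [2], with deterministic rounding as in [16]. Set
$$\Gamma=C_2L^{5/2}\min\{m\sqrt K,\sqrt{mT}\}$$
for a sufficiently large constant $C_2$.

> **Algorithm 2: Metered quantum BwK**
>
> If $\Gamma\ge B$, stop. Otherwise set $\boldsymbol X=0$, and for $s=1,\dots,T$:
>
> 1. Let $\boldsymbol\xi(s)$ maximize $(\boldsymbol r^U)^\top\boldsymbol\xi$ subject to $\boldsymbol C^L\boldsymbol\xi\le\frac{B-\Gamma}{T}\boldsymbol 1$, $\boldsymbol 1^\top\boldsymbol\xi\le1$ and $\boldsymbol\xi\ge0$. Break ties by a fixed rule.
> 2. Add $\boldsymbol\xi(s)$ to $\boldsymbol X$. In order of index, pull once each arm $i$ for which $\lfloor X_i\rfloor$ increased.

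The number of pulls is $\sum_i\lfloor X_i\rfloor\le T$.

### 4.2 Regret analysis and accuracy of the readings

**Theorem 2 (Main theorem, upper bound).** Under Assumption 1 and expected charging, the regret of Algorithm 2 is
$$\mathcal O\left(L^{5/2}\Big(1+\frac{\mathrm{OPT}_{\mathrm{LP}}}{B}\Big)\min\{m\sqrt K,\sqrt{mT}\}\right).$$

Calibration and probe rounds query the oracle on states other than $|0\rangle$, so their readings are not exact samples. Their first-order errors have mean zero, however, which gives a two-sided bound on the accumulated discrepancy.

**Theorem 3 (Charging the readings).** There is $\Lambda=\mathcal O(L\sqrt{KT}+mKL^3)$ such that, with probability at least $1-H^{-10}$, Algorithm 2 satisfies
$$\max_t\Big\|\sum_{s\le t}(\boldsymbol c_s-\boldsymbol C_{\cdot,i_s})\Big\|_\infty\le\Lambda .$$
Under double charging, its regret is at most the bound of Theorem 2 plus $\Lambda\,\mathrm{OPT}_{\mathrm{LP}}/B$.

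For constant $K$ and $B=\Theta(T)$, this regret is $\tilde{\mathcal O}(\sqrt T+m)$, compared with $\tilde{\mathcal O}(\sqrt{mT})$ in [17]. Both theorems are proved in Appendix B.

### 4.3 Lower bound

**Theorem 4 (Main theorem, lower bound).** Let $T\ge m\ge2$ and $K\ge1$. For every learner there is an instance satisfying Assumption 1, with one resource, $B=T/2$ and all rewards equal to 1, on which the regret is
$$\Omega\big(\min\{m\sqrt K,\sqrt{mT}\}\big).$$
This holds under either charging rule.

The rewards are known, so a separate unmeasured reward oracle would not help. Hence, for $K\ge T/m$ and $B=T/2$, no use of entanglement or inverse queries improves the $\sqrt{mT}$ rate of [17]. The proof is in Appendix C.

## 5 Conclusion

Measuring consumption after every forward query does not make a quantum oracle classical. For budgets proportional to the horizon, the minimax regret is $m\sqrt K$ up to logarithmic factors, until this reaches the classical value $\sqrt{mT}$. Two questions remain open:

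- What is the minimax regret if the consumption register is also measured before each inverse query?
- What is the optimal dependence on $K$ when $B$ is much smaller than $\mathrm{OPT}_{\mathrm{LP}}$?

## A Proofs for Metered Quantum Mean Estimation

### A.1 Proof of Proposition 1

Condition on the stock counts. Cells outside $S$ account for at most $kL\le N$ samples, so $q_x\le M_x/(8N)$.

Suppose $t$ calibration or probe rounds have been played and no stack has been overdrawn. The counter vector $\nu$ then determines the whole store. Stack $x$ has lost its first $\nu_x$ copies, and the waste stack holds $t-\sum_x\nu_x$ copies of $U^\dagger|0\rangle$. Denote this state by $|\nu\rangle$. A withdrawal acts as
$$|\nu\rangle\longmapsto\sum_{x\in S}\sqrt{q_x}\,e^{-\mathrm i\alpha_x}\,|\nu+\boldsymbol e_x\rangle\otimes\psi_x. \tag{1}$$
In a calibration round, the branch with control 0 leaves $\nu$ unchanged and hands a blank register to $U$.

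Consider an unlimited store, which obeys these rules for all $\nu\in\mathbb Z^S$. Identify $|\nu\rangle$ with the function $e^{\mathrm i\langle\nu,\varphi\rangle}$ on the torus. The initial state is the constant function, and the shift by $\boldsymbol e_x$ is multiplication by $e^{\mathrm i\varphi_x}$. Every operation is thus diagonal in $\varphi$, and the outcomes are exactly those of the ideal process.

It remains to compare the two stores. The branches of (1) are orthogonal outside the store, as are the two branches of a control qubit. Hence the marginal law of $\nu_x$ in the unlimited store evolves by independent Bernoulli increments with mean $q_x$ or $q_x/2$. There are at most $2N$ increments, with total mean at most $M_x/4$. At every time,
$$\Pr[\nu_x\ge M_x]\le e^{-M_x}\,\mathbb E e^{\nu_x}\le e^{-M_x+(e-1)M_x/4}\le e^{-L/2}.$$

Purify all measurements. The two stores act identically on the subspace where $\nu_x<M_x$ for every $x$. The component of the unlimited process outside this subspace always has norm at most $\sqrt k\,e^{-L/4}$. Each of the $2N$ rounds adds at most twice this amount to the distance between the states. Discarding that component at the end adds it once more. The total is at most $5N\sqrt k\,e^{-L/4}\le H^{-20}$, since $k\le N\le T$. ∎

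### A.2 Proof of Proposition 2

First, $\|q-\tilde p\|_1=2(1-\tilde p(S))\le2kL/(9N)\le\epsilon^2$.

By Bernstein's inequality, $|\tilde p_x-p_x|=\mathcal O(\sqrt{p_xL/N}+L/N)$ except with probability $2e^{-L}$. In that case
$$(\sqrt{\tilde p_x}-\sqrt{p_x})^2\le\min\Big\{|\tilde p_x-p_x|,\ \frac{(\tilde p_x-p_x)^2}{p_x}\Big\}=\mathcal O(L/N),$$
using the first term if $p_x\le L/N$ and the second otherwise. The same holds for $\bar p$. Summing over at most $k$ cells shows that $\sqrt{\tilde p}$ and $\sqrt{\bar p}$ are within $\mathcal O(\epsilon)$ of $\sqrt p$ in Euclidean norm. The $\ell_1$ bounds follow by Cauchy–Schwarz. Since $\|\sqrt q-\sqrt{\tilde p}\|_2^2\le\|q-\tilde p\|_1$, we also have $\|\sqrt q-\sqrt p\|_2=\mathcal O(\epsilon)$.

In a calibration round, outcome $x$ leaves the unnormalized state
$$\tfrac1{\sqrt2}\big(\sqrt{p_x}\,|0\rangle+\sqrt{q_x}\,e^{\mathrm i\varphi_x}|1\rangle\big)\otimes\psi_x. \tag{2}$$
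Given the stock counts and $\varphi$, the variables $2s_t\mathbf 1\{x_t=x\}$ are therefore independent. They have modulus at most 2, mean $\sqrt{p_xq_x}\,e^{\mathrm i\varphi_x}$, and second moment $2(p_x+q_x)$. For $x\in S$ we have $q_x\ge L/(9N)$. Bernstein's inequality for the real and imaginary parts gives
$$|G_x-\sqrt{p_xq_x}\,e^{\mathrm i\varphi_x}|^2=\mathcal O(\max\{p_x,q_x\}L/N)$$
except with probability $4e^{-L}$.

For complex $a$ and $b\ne0$, we have $|e^{\mathrm i\arg a}-e^{\mathrm i\arg b}|\le2|a-b|/|b|$. Thus $\min\{p_x,q_x\}\,|e^{\mathrm i\hat\varphi_x}-e^{\mathrm i\varphi_x}|^2=\mathcal O(L/N)$. By the triangle inequality in each cell,
$$\rho^2\le2\|\sqrt q-\sqrt p\|_2^2+2\sum_{x\in S}\min\{p_x,q_x\}\,|e^{\mathrm i\hat\varphi_x}-e^{\mathrm i\varphi_x}|^2=\mathcal O(\epsilon^2).$$
The total failure probability is at most $8ke^{-L}\le H^{-20}$. ∎

### A.3 Proof of Proposition 3

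Write $Z=Z_u$, $V=V_u$ and $\eta=w\psi-\hat\psi$. Note that $\langle\psi|Z|\psi\rangle=z$ and $V^2=\mathrm iZ$. Expanding $VRV$ gives
$$\chi=w(I+\mathrm iZ)\psi-\mathrm iZ\hat\psi=w\psi+\mathrm iZ\eta,\qquad \dot\chi=\dot w(I+\mathrm iZ)\psi+\mathrm i\dot Z\eta. \tag{3}$$
Since $R\psi=\psi$,
$$\langle\chi|(I+\mathrm iZ)|\psi\rangle=\sqrt2\,\langle\hat\psi|V^\dagger RV^\dagger V|\psi\rangle=\sqrt2\,\langle\hat\psi|V^\dagger|\psi\rangle=\bar w .$$
Since $\dot w=\mathrm i\langle\psi|\dot Z|\hat\psi\rangle$,
$$\langle\chi|\mathrm i\dot Z|\eta\rangle=\bar w\,(\mathrm iw\Delta-\dot w)+\langle\eta|Z\dot Z|\eta\rangle .$$
In each cell, the top-left entry of $Z\dot Z$ is $v_x\dot v_x-v_x\dot v_x=0$. The extra qubit of $\eta$ is $|0\rangle$, so the last term vanishes. Substituting in (3),
$$\langle\chi|\dot\chi\rangle=\dot w\bar w+\bar w(\mathrm iw\Delta-\dot w)=\mathrm i|w|^2\Delta.$$

For the estimates, $|\dot v_x|\le1$ and $|v_x|\le\frac12$ imply $\|\dot Z\|\le2$. Comparing $\hat\psi$ with $\psi$ gives
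$$|w|\le\sqrt2,\qquad |w-1|\le\sqrt2\rho+|z|,\qquad |\dot w|\le|\Delta|+2\rho,\qquad \|\eta\|\le|w-1|+\rho. \tag{4}$$
The remaining claims follow from (3) and (4). ∎

### A.4 Proof of Theorem 1

If $N<kL$, the variance is at most $1/N$ and Chebyshev's inequality applies. Otherwise, work in the ideal process, and first condition on $\varphi$ and all outcomes before probing.

The final $V_u$ of a probe commutes with every $\Pi_x$, and the register is never used again. All cell measurements of the probes can therefore be postponed to the end. They do not affect the law of $Y$, which is the momentum distribution of
$$\Psi(u)=g(u)\,\chi(u)^{\otimes N}.$$
Because $g$ vanishes on the boundary of its cube, $\Psi$ has square-integrable first derivatives, and
$$\mathbb E\big(\langle f,Y\rangle-N\Delta\big)^2=\|(-\mathrm i\partial_f-N\Delta)\Psi\|^2 .$$

By Proposition 3, $\dot\chi=\mathrm i|w|^2\Delta\,\chi+\chi^\perp$ with $\chi^\perp\perp\chi$. Differentiating $\chi^{\otimes N}$ gives a multiple of $\chi^{\otimes N}$ and $N$ mutually orthogonal terms containing $\chi^\perp$. Since $g$ is real, the squared norm above equals
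$$\int\dot g^2\,du+\int g^2\Big(N^2\Delta^2(|w|^2-1)^2+N\|\chi^\perp\|^2\Big)du. \tag{5}$$
The first integral is $4\pi^2\sum_{x\in S}f_x^2\le4\pi^2k$.

Now remove the conditioning, and regard $u$ as random with density $g^2$. The survey is independent of $(S,\hat\psi,u)$. Given these, $\Delta$ and $z$ are centered averages of $N$ independent bounded variables. Their second moments are $\mathcal O(1/N)$ and their fourth moments are $\mathcal O(1/N^2)$. Proposition 2 and $\rho\le2$ give $\mathbb E\rho^2=\mathcal O(\epsilon^2)$. By Proposition 3, the expectation of (5) is
$$\mathcal O\Big(k+N^2\,\mathbb E[\Delta^2(\rho^2+z^2)]+N\,\mathbb E[\rho^2+z^2+\Delta^2]\Big)=\mathcal O(kL).$$

Finally,
$$\langle f,\hat p-p\rangle=\sum_{x\notin S}f_x(\bar p_x-p_x)+\frac{\langle f,Y\rangle-N\Delta}{N}.$$
Since $\hat\psi$ vanishes outside $S$, we have $p(S^c)\le\rho^2$. The first sum thus has second moment at most $\mathbb E\rho^2/N$. The total mean squared error is $\mathcal O(kL/N^2)$. Chebyshev's inequality and Proposition 1 finish the proof. ∎

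## B Proofs for Metered Quantum BwK

Algorithm 2 never consults the remaining budget. We analyze its full run and then determine which rounds count. We may assume $\Gamma<B$, since otherwise the claims are trivial.

### B.1 Proof of Theorem 2

By Theorem 1 and Hoeffding's inequality, each median fails with probability at most $e^{-9L/32}\le H^{-28}$. There are at most $mT(d+1)\le H$ medians. All confidence intervals are therefore valid with probability at least $1-H^{-27}$.

Suppose an arm has been pulled $n$ times. If $n\ge12L$, its last completed value of $N$ satisfies $n/(48L)<N\le n$. If $n<12L$, its intervals have length 1. In either case, their length is at most
$$\mathrm{wid}(n)=\mathcal O\left(L^{3/2}\,\frac{\sqrt{\min\{K,n+1\}}}{n+1}\right).$$

Let $n_i(s)$ be the number of pulls of arm $i$ before step $s$, and let $n_i$ be its final number. For each $n$, the weights $\xi_i(s)$ of the steps with $n_i(s)=n$ sum to at most 2. Hence
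$$\sum_{s,i}\xi_i(s)\,\mathrm{wid}(n_i(s))\le2\sum_i\sum_{n=0}^{n_i}\mathrm{wid}(n)=\mathcal O\Big(L^{5/2}\sum_i\sqrt{\min\{K,n_i+1\}}\Big)\le\Gamma. \tag{6}$$
The last step uses $\sum_i(n_i+1)\le2T$, Cauchy–Schwarz, and the choice of $C_2$.

Assume all intervals are valid. Rounding down only reduces consumption. By the LP constraints and (6), the expected consumption of each resource through step $s$ is at most
$$s(B-\Gamma)/T+\Gamma\le B. \tag{7}$$

Let $\boldsymbol\xi^*$ attain $\mathrm{OPT}_{\mathrm{LP}}$. The vector $(1-\Gamma/B)\boldsymbol\xi^*/T$ is feasible at every step. Optimism costs at most $\Gamma$ by (6), and rounding costs at most $m$. The reward through step $s$ is therefore at least
$$\frac sT\Big(1-\frac\Gamma B\Big)\mathrm{OPT}_{\mathrm{LP}}-\Gamma-m. \tag{8}$$
By (7), all rounds count, so we may take $s=T$. Invalid intervals add at most $TH^{-27}$ to the regret. ∎

### B.2 Proof of Theorem 3

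**Lemma 1.** Fix $f$ with values in $[0,1]$ and $n\le12N$. Let $x_1,\dots,x_n$ be the first $n$ cells observed by Algorithm 1, and put $D=\sum_{t\le n}(f_{x_t}-\langle f,p\rangle)$. Then $|\mathbb ED|=\mathcal O(kL)$. Moreover, $|D|=\mathcal O(\sqrt{kLN})$ except with probability $H^{-15}$.

*Proof.* Plain rounds have law $p$, which settles the case $N<kL$. Otherwise, by Proposition 1, it suffices to treat the ideal process.

By (2), the calibration cells are conditionally independent with law $(p+q)/2$. Since $\mathbb E\tilde p=p$ and $\|q-\tilde p\|_1\le\epsilon^2$, each contributes $\mathcal O(\epsilon^2)$ to $\mathbb ED$.

The probe cells can be generated by drawing $u$ with density $g^2$ and then sampling independently from $\pi_x=\|\Pi_x\chi(u)\|^2$. With $\gamma_x=\langle\psi|\Pi_x|\hat\psi\rangle$, Eq. (3) gives
$$\pi_x=|w|^2p_x+2v_x\operatorname{Im}(\bar w\gamma_x)+\|\Pi_x\eta\|^2. \tag{9}$$
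On $\mathcal G$ we have $|z|=\mathcal O(\epsilon)$. By (3) and (4), $\|\eta\|$ and $\|\chi-\psi\|$ are $\mathcal O(\epsilon)$. Every stage thus has a conditional law within $\mathcal O(\epsilon)$ of $p$ in $\ell_1$. Hoeffding's inequality in each stage gives $|D|=\mathcal O(N\epsilon+\sqrt{NL})$ with the stated probability.

It remains to bound the mean contribution of a probe. Put $h=(\tilde p-p)/2$ and $\theta=\operatorname{Im}\gamma$. We have $\|\gamma-p\|_1\le\rho$ and
$$2\operatorname{Re}\gamma_x=p_x+q_x-\|\Pi_x(\hat\psi-\psi)\|^2.$$
On $\mathcal G$, therefore, $h$ and $\theta$ have $\ell_1$ norm $\mathcal O(\epsilon)$, and $\gamma=p+h+\mathrm i\theta$ up to $\ell_1$ error $\mathcal O(\epsilon^2)$. Consequently,
$$w=\sum_x(1+\mathrm iv_x)\gamma_x=1-\langle v,\theta\rangle+\mathrm i\big(\langle\boldsymbol 1,\theta\rangle+\langle u,p-\bar p+h\rangle\big)+\mathcal O(\epsilon^2).$$
Write $fv$ for the entrywise product. Substitution in (9) yields
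$$\langle f,\pi-p\rangle=2\langle fv,\theta\rangle-2\langle v,\theta\rangle\langle f,p\rangle-2\big(\langle\boldsymbol 1,\theta\rangle+\langle u,p-\bar p+h\rangle\big)\langle fv,p\rangle+\mathcal O(\epsilon^2).$$

The coordinates $u_x$ for $x\in S$ are independent and centered, with a fixed variance $\sigma^2$. Each term containing $\theta$ is linear in $u$ and averages to zero. Also, $\langle fv,p\rangle=\sum_xu_xp_x(f_x-\langle f,p\rangle)+\mathcal O(\epsilon)$. Hence, on $\mathcal G$,
$$\mathbb E_u\langle f,\pi-p\rangle=-2\sigma^2\sum_{x\in S}(p_x-\bar p_x+h_x)\,p_x\big(f_x-\langle f,p\rangle\big)+\mathcal O(\epsilon^2).$$
Extending the sum to all cells changes it by $\mathcal O(p(S^c))=\mathcal O(\epsilon^2)$. The extended sum is bounded and has mean zero, because $\bar p$ and $\tilde p$ are unbiased. Since $\Pr[\mathcal G^c]\le\epsilon^2$, each probe contributes $\mathcal O(\epsilon^2)$. Thus $|\mathbb ED|=\mathcal O(N\epsilon^2)=\mathcal O(kL)$. ∎

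Different runs of Algorithm 1 use disjoint registers. Their records, consisting of the observed cells and the output, are independent and may be sampled in advance. The schedule of pulls depends only on the outputs of finished runs.

Fix a round $t$ and a resource. Reveal the records of the runs finished by round $t$, in order of completion. Then reveal the records of the unfinished runs. Before each record is revealed, the earlier records determine which run it is and how many of its rounds occur by time $t$. Lemma 1 therefore applies conditionally to each run.

At most $mL^2$ runs are started. The parameters $N$ of the finished runs sum to at most $T/12$. Each arm has at most one unfinished run, with $N\le n_i+1$. All parameters thus sum to at most $3T$.

Clip each run's discrepancy at the tail bound of Lemma 1. This changes its conditional mean by at most 1. The conditional means sum to $\mathcal O(mkL^3)$ in absolute value, and the squared ranges sum to $\mathcal O(kLT)$. By the Azuma–Hoeffding inequality, the clipped sum is $\mathcal O(L\sqrt{kT}+mkL^3)$ except with probability $2e^{-L}$. Clipping occurs with probability at most $TH^{-15}$. A union bound over rounds and resources proves the first claim.

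For the second claim, assume $\Gamma+\Lambda<B$, as it is trivial otherwise. Suppose the intervals are valid and the discrepancy is at most $\Lambda$. By (7), all rounds through step
$$s=\left\lfloor T\,\frac{B-\Gamma-\Lambda}{B-\Gamma}\right\rfloor$$
count under double charging. By (8), they earn at least $(1-(\Gamma+\Lambda)/B)\mathrm{OPT}_{\mathrm{LP}}-\Gamma-m-1$. The failure events add at most 1 to the regret. ∎

## C Proofs for the Lower Bound

### C.1 Simulation by classical table lookups

In this appendix, $k\le K$ is a parameter to be chosen. Each arm has a table $b\in\{0,1\}^k$. It always has reward 1, and it consumes
$$c(x,b_x)=\frac12+\frac{b_x}4+\frac{x-1}{4k}$$
for a uniformly random $x\in[k]$.

**Lemma 2.** Fix $\beta>0$. For each table there is a distribution over oracles realizing it, such that the following holds when the arms' oracles are drawn independently. Every learner can be simulated by a randomized procedure that reads at most one table entry of the chosen arm per round. For all tables, the two sequences of arms are within total variation distance $\beta$.

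*Proof.* **The oracles.** Use the sample space $[k]\times\{0,1\}\times[M]$ for a large $M$. Let the consumption register hold either 0 or one of the $2k$ values $c(x,0),c(x,1)$. The oracle's space decomposes as $\mathcal W\oplus\bigoplus_x\mathcal H_x$. Here $\mathcal W$ has consumption 0, contains $|0\rangle$, and has dimension at least $M$. The subspace $\mathcal H_x$ has consumption $c(x,0)$ or $c(x,1)$.

Draw independent uniform tags $h_x\in[M]$ and set
$$e_x^1=|x,b_x,h_x\rangle|1\rangle|c(x,b_x)\rangle\in\mathcal H_x .$$
Take orthonormal vectors $e_x^\ell\in\mathcal W$, for $x\in[k]$ and $-T\le\ell\le0$, with $\sum_xe_x^0=\sqrt k\,|0\rangle$. Rotate this family by a Haar-random unitary of $\mathcal W$ that fixes $|0\rangle$.

The oracle maps $e_x^\ell$ to $e_x^{\ell+1}$ for $\ell\le0$, and $e_x^1$ to $e_x^{-T}$. It fixes everything orthogonal to the span $\mathcal E$ of these vectors. It sends $|0\rangle$ to $k^{-1/2}\sum_xe_x^1$, as Definition 1 requires.

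**The simulator.** The simulator samples the tags and rotations itself. For each arm, it keeps the set $A$ of entries read and the number $a$ of inverse queries made. The *revealed vectors* are
$$e_x^\ell\quad(x\in A,\ \text{all }\ell),\qquad s^\ell=\sum_{x\notin A}e_x^\ell\quad(-a\le\ell\le0).$$
Initially only $s^0=\sqrt k\,|0\rangle$ is revealed. Let $\mathcal R$ be the span of the revealed vectors just before a query, and let $Q$ project onto $\mathcal E\cap\mathcal R^\perp$.

For an inverse query, reveal $s^{-a-1}$, which is defined because $a<T$. Shift each revealed $e_x^\ell$ one level back. Map $s^\ell\mapsto s^{\ell-1}$ for $-a\le\ell\le0$, and $s^{-a-1}\mapsto s^0$. Fix the orthogonal complement of these vectors.

For a forward query, adjoin orthonormal placeholders $|\star_x\rangle$ and proceed as follows.

1. Apply the isometry that shifts each revealed $e_x^\ell$ one level forward, maps $s^\ell\mapsto s^{\ell+1}$ for $-a\le\ell<0$, maps $s^0\mapsto\sum_{x\notin A}|\star_x\rangle$, and fixes $\mathcal R^\perp$.
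2. Measure whether the register lies in $\mathcal W$ or in $\mathcal H_x\oplus\mathbb C|\star_x\rangle$, and for which $x$.
3. If the outcome is some $x\notin A$, read $b_x$, add $x$ to $A$, and exchange $|\star_x\rangle$ with $e_x^1$.
4. Complete the consumption measurement, aborting if a placeholder remains.

This reads at most one entry per round.

**The error.** On $\mathcal R$, both simulated queries agree with the true ones by construction. On $\mathcal E^\perp$, the true and simulated maps act as the identity before the measurement. The exchange in step 3 does not affect this part, since its $\mathcal H_x$ component is orthogonal to $e_x^1$. The simulation is therefore exact on $\ker Q=\mathcal R\oplus\mathcal E^\perp$.

Fix a transcript of arms and readings, and purify the learner's other operations. The simulator's unnormalized state for this transcript depends only on the revealed vectors. Conditional on them, the tags $h_x$ for $x\notin A$ are uniform. The law of the remaining vectors in $\mathcal W$ is invariant under all unitaries of $\mathcal W$ that fix the revealed ones. Hence
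$$\mathbb E[Q\mid\text{revealed vectors}]\preceq\kappa I,\qquad\kappa=\frac1M+\frac{k(T+1)}{M-k(T+1)}.$$
Summing over transcripts, the simulated state $\Phi$ before any query satisfies $\mathbb E\|Q\Phi\|^2\le\kappa$.

Now apply the hybrid argument [6], recording the transcript coherently. Each query increases the distance between the true and simulated states by at most $2\|Q\Phi\|$. There are at most $2T$ queries, so the expected final distance is at most $4T\sqrt\kappa$. This is below $\beta$ for large $M$. ∎

### C.2 Proof of Theorem 4

Double charging can only lower the reward, so consider expected charging. We may assume that the learner never stops voluntarily.

Let $\mu_i\in[\frac12,1)$ be the mean consumption of arm $i$, and let $\mu_*=\min_i\mu_i$. Since $B=T/2$, we have $\mathrm{OPT}_{\mathrm{LP}}=B/\mu_*$. If $\tau$ rounds count, then $\tau\ge\lfloor T/2\rfloor$. For every integer $T_1\le T/2$,
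$$\mathrm{OPT}_{\mathrm{LP}}-\tau\ge B-\tau\mu_*\ge\sum_{t\le T_1}(\mu_{i_t}-\mu_*). \tag{10}$$
Put $k_*=\min\{K,\lfloor T/m\rfloor\}$. It suffices to prove regret $\Omega(m\sqrt{k_*})$.

**Case $k_*<800$.** Take $k=1$ and $T_1=\lfloor m/2\rfloor$, and give every arm the bit 1. Some arm is left unplayed during the first $T_1$ rounds with probability at least $1/2$. Changing its bit to 0 does not change this probability. By (10), the regret on the changed instance is at least $T_1/8=\Omega(m)$.

**Case $k_*\ge800$.** Let $k$ be the largest multiple of 800 that is at most $k_*$. Set
$$g=\lfloor\sqrt k\rfloor,\qquad T_1=mk/400,\qquad n_*=3k/800.$$
Under the distribution $\mathbb P_0$, the tables are independent and uniform among strings with $k/2$ ones. Under $\mathbb P_i$, the table of arm $i$ instead has $k/2-g$ ones, so this arm is cheaper than the others by $g/(4k)$.

Apply Lemma 2 with $\beta=1/24$. Let $E_i$ be the event that the simulator plays arm $i$ at most $n_*$ times in the first $T_1$ rounds. Under $\mathbb P_0$, some arm $i$ is played at most $T_1/m=2n_*/3$ times in expectation. Markov's inequality gives $\mathbb P_0(E_i)\ge1/3$.

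The event $E_i$ depends on the table of arm $i$ only through the first $n_*$ distinct entries read. By exchangeability, these are draws without replacement, whichever positions are chosen. After $t<n_*$ draws, the next bit has conditional mean in $[1/3,2/3]$ under $\mathbb P_0$. Its conditional mean under $\mathbb P_i$ is smaller by $g/(k-t)\le4g/(3k)$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, each draw contributes at most
$$\frac{(4g/(3k))^2}{2/9}\le\frac8k.$$
The total divergence is at most $8n_*/k=0.03$. Pinsker's inequality gives $\mathbb P_i(E_i)\ge1/3-1/8=5/24$.

By Lemma 2, under $\mathbb P_i$ the learner itself plays arm $i$ at most $n_*$ times in these rounds with probability at least $1/6$. Since $m\ge2$, it then plays other arms at least $T_1/4$ times. By (10), its regret, averaged over tables and oracles, is at least
$$\frac16\cdot\frac{T_1}4\cdot\frac g{4k}=\Omega(m\sqrt{k_*}).$$
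Some fixed instance has regret at least this average. ∎
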